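# Local Mixed Functional Nash Equilibria Are Complete for PPAD ∩ CPLS

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard response to nonconvexity in min-max learning is to let the adversary play a probability measure. We determine what this lifting does to the computational complexity of first-order stationarity. For a smooth payoff on a product of cubes, finding a stationary pair of a parameter vector and a measure is complete for PPAD ∩ CPLS, where CPLS is colored polynomial local search. Hardness holds with seven parameters and a measure on an interval. Stationarity is known to be CLS-complete for one player and PPAD-complete for min-max problems without lifting. In the black-box model, our class lies strictly between these two. If unbounded parameters are allowed, the lifted problem is CPLS-complete. On cubes at inverse-polynomial accuracy, it belongs to CLS and is UEOPL-hard. We apply the classification to kernel distributionally robust optimization with nonconvex losses.

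## 1 INTRODUCTION

Adversarial training, generative modeling and distributionally robust optimization (DRO) lead to problems of the form

$$\inf_{f\in H}\ \sup_{x\in\Omega}\ g(f,x),\tag{1}$$

where $g$ is smooth but neither convex in $f$ nor concave in $x$. A large literature studies (1) by replacing points with probability measures. Doing so for both players gives the mixed Nash equilibrium problem (Hsieh et al., 2019; Domingo-Enrich et al., 2020).

Dvurechensky and Zhu (2024) observe that many learning tasks have an asymmetric form, in which one player chooses a single function and the other chooses a measure. They call this the *Mixed Functional Nash Equilibrium* (MFNE) problem. For objectives linear in the measure, it reads

$$\inf_{f\in H}\ \sup_{\mu\in\mathcal M}\ \int g(f,x)\,d\mu(x).\tag{2}$$

Their kernel mirror prox analysis assumes convexity in $f$ and exact updates of a density on $\Omega$. They leave implementation and nonconvex problems for future work, and they caution that linearity in $\mu$ need not make a problem tractable.

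In an implementation, $f$ is a parameter vector and $\mu$ is a weighted set of particles. Global optimality is NP-hard, so the natural goal is a *local* equilibrium: $f$ is stationary against $\mu$, and the particles are stationary against $f$. We ask whether lifting makes this goal easier, and by how much.

There are two benchmarks. For one player, stationarity is complete for CLS = PPAD ∩ PLS (Fearnley et al., 2023). For (1), Daskalakis et al. (2021) proved PPAD-completeness under joint constraints, and Bernasconi and Castiglioni (2026) proved it for a product of cubes. Bernasconi et al. (2026) give an exponential query lower bound for (1), and Kalavasis et al. (2026) prove CLS-hardness in two dimensions. These lower bounds concern pairs of points and do not cover the larger solution set of (2). Tractable relaxations are known when the adversary's moves are restricted (Mangoubi and Vishnoi, 2021), or when play is correlated and the deviations are restricted (Cai et al., 2024).

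Our contributions are as follows.

1. We prove that computing a local MFNE on a product of cubes is **complete for PPAD ∩ CPLS** (Theorem 4.3). In the black-box model this class is strictly larger than CLS and strictly smaller than PPAD (Corollary 4.4). Lifting thus removes part of the difficulty of min-max optimization, but not all of it.
2. If parameters may be unbounded, the problem is **CPLS-complete** (Theorem 4.2). The class CPLS comes from bounded arithmetic. We know of no earlier continuous optimization problem that is complete for it or for its intersection with PPAD.
3. On cubes at inverse-polynomial accuracy, the problem is **in CLS and UEOPL-hard** (Theorem 4.5), while (1) remains PPAD-complete.
4. As a case study, we classify local equilibria of kernel DRO with a nonconvex loss (Corollary 5.1).

| Stationarity on cubes | $\varepsilon$ in binary | $1/\varepsilon$ in unary |
|---|---|---|
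| One player | CLS-complete | polynomial time |
| Lifted problem (2), **this paper** | (PPAD ∩ CPLS)-complete | in CLS, UEOPL-hard |
| Unlifted problem (1) | PPAD-complete | PPAD-complete |

## 2 PRELIMINARIES

**Notation.** We write $\mathcal M$ for the probability measures on $\Omega$, $[N]=\{0,\dots,N-1\}$ and $t_+=\max(t,0)$. Unmarked norms are Euclidean. Proofs are in the appendix.

### 2.1 Local Equilibria of the Lifted Problem

Let $\Omega=[0,1]^{d_2}$, and let $H$ be a product of $d_1$ intervals, each equal to $[0,1]$ or $\mathbb R$. Put $d=d_1+d_2$. We call an instance *compact* if $H=[0,1]^{d_1}$.

**Assumption 2.1.** On $H\times\Omega$ we have $|g|\le1$ and $\|\nabla g\|\le1$, and $\nabla g$ is $1$-Lipschitz. The instance contains a polynomial-time program that evaluates $g$ and $\nabla g$ at a rational point to any requested number of bits.

Other bounds reduce to these by scaling. Define the first-order gaps

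$$\begin{aligned}
\mathrm{Gap}_f(f,\mu)&=\max_{h\in H,\ \|h-f\|_\infty\le1}\Big\langle\int\nabla_fg(f,x)\,d\mu(x),\ f-h\Big\rangle,\\
\mathrm{Gap}_x(f,\mu)&=\int\max_{y\in\Omega}\,\langle\nabla_xg(f,x),\,y-x\rangle\,d\mu(x).
\end{aligned}\tag{3}$$

**Definition 2.2** (Local-MFNE). Given $g$ and a rational $\varepsilon\in(0,1]$, find $f\in H$ and a finitely supported $\mu\in\mathcal M$, both listed explicitly in rational numbers, such that both gaps are at most $\varepsilon$. Unless stated otherwise, $\varepsilon$ is written in binary.

The gaps vanish exactly at the rest points of the flow in which $f$ follows projected gradient descent and $\mu$ follows projected Wasserstein gradient ascent. For a Dirac measure, (3) is the usual stationarity condition for (1). By Danskin's theorem, a minimizer of $\max_xg(\cdot,x)$ has zero gaps together with a suitable mixture of its maximizers.

As in Daskalakis et al. (2021), Assumption 2.1 is a promise. Membership in a class means a polynomial-time reduction to a complete problem of that class. Our hardness reductions always produce instances that keep the promise.

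### 2.2 Total Search Problems

All objects below are given by Boolean circuits, and $N=2^n\ge2$.

**PPAD** has the complete problem End-of-Line (Papadimitriou, 1994). Successor and predecessor circuits describe a directed graph on $[N]$ with in-degrees and out-degrees at most one. Vertex $0$ has an outgoing edge and no incoming edge. The task is to find another vertex of total degree one.

**PLS** consists of the problems solved by local search on configurations of polynomial size. The starting configuration, the potential and the improvement step must be computable in polynomial time (Johnson et al., 1988).

**CPLS** was introduced by Krajíček et al. (2007). We use the layered form of its complete problem given by Thapen (2016). Levels $i$, nodes $v$ and colors $c$ range over $[N]$. The input consists of a predicate $C_i(v,c)\in\{0,1\}$, read as "node $v$ on level $i$ has color $c$", successor maps $S_i:[N]\to[N]$, and a map $e:[N]\to[N]$. The task is to find a counterexample to one of the following statements:

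- (C1) $C_0(0,c)=0$ for all $c$.
- (C2) $C_{i+1}(S_i(v),c)\le C_i(v,c)$ for all $v,c$ and $i<N-1$.
- (C3) $C_{N-1}(v,e(v))=1$ for all $v$.

A counterexample exists, because (C1) and (C2) make the path from node $0$ colorless.

**UEOPL** is a subclass of CLS that contains the P-matrix linear complementarity problem and simple stochastic games (Fearnley et al., 2020). We use its complete problem UniqueForwardEOPL+1. The input is a set of vertices in $\{0,1\}^n$ containing $0$, a successor map $S$, and a potential $V$ with values in $[N]$ and $V(0)=0$. A solution is either a vertex $v$ for which $S(v)$ is not a vertex of potential $V(v)+1$, or two distinct vertices of equal potential.

## 3 A CUTTING-PLANE STEP FOR MEASURE OPTIMIZATION

Suppose that every attempt to lower the worst-case payoff near $f$ is defeated by some particle. By linear programming duality, a *mixture* of those particles then makes $f$ nearly stationary. This is the only point at which our upper bounds use the lifting.

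Set

$$\delta=\frac{\varepsilon^2}{100d^2},\qquad\rho=\delta\sqrt d,\qquad\eta=\rho^2,\qquad\lambda_k=-2+k\eta,\qquad K=\lceil4/\eta\rceil .$$

Fix a dyadic grid for which rounding moves a point by at most $\eta/10$. Let $\hat g$ and $\hat\nabla g$ be evaluations with error at most $\eta/10$. A grid point $x\in\Omega$ is a *$k$-witness at $f$* if $\hat g(f,x)>\lambda_k$. Every grid point is a $0$-witness, and there is no $K$-witness.

**Algorithm 1: $\mathrm{Step}(f,k)$,** for a grid point $f\in H$ and $1\le k\le K$.

Let $Q=\{f+\delta(h-f):h\in H,\ \|h-f\|_\infty\le1\}$. Run the ellipsoid method from the unit ball about the center of $Q$. Cut off a center outside $Q$ with a facet of $Q$. At a center $z\in Q$:

1. Propose the grid point $h\in H$ nearest to $z$. Receive as the answer a $(k-1)$-witness $x$ at $h$.
2. If $x$ is a $k$-witness at $f$, return $x$.
3. Maximize $\langle\hat\nabla_xg(f,x),y-x\rangle$ over $y\in\Omega$. If the maximum exceeds $\varepsilon/2$, return the grid point nearest to $x+\frac{\varepsilon}{4d}(y-x)$.
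4. Otherwise store $x$ and $\hat v=\hat\nabla_fg(f,x)$, and cut with the inequality $\langle\hat v,\cdot-f\rangle\le-2\eta$.

Stop when the volume falls below $(\delta\rho/4)^{d_1}$ or when $\hat v=0$. Return $f$ and the mixture of stored particles whose weights $w_t$ maximize $\min_{z\in Q}\langle\sum_tw_t\hat v_t,z-f\rangle$.

Extracting a mixture from an infeasible ellipsoid run is the device of Papadimitriou and Roughgarden (2008).

**Lemma 3.1.** *Algorithm 1 makes at least one proposal and runs in polynomial time. Whatever valid answers it receives, it returns either a $k$-witness at $f$ or a solution of Local-MFNE.*

**Theorem 3.2.** *Local-MFNE is in CPLS. For compact instances it is also in PPAD. For compact instances with $1/\varepsilon$ in unary, it is also in PLS.*

For PLS we answer the proposals recursively, as in the treatment of downward self-reducibility by Harsha et al. (2023). When $\varepsilon$ is exponentially small, the recursion stack is too long to store. We then answer the proposals by exhaustive search, and colors record the claim that a search found nothing.

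**Remark 3.3.** In the solutions produced by Theorem 3.2, every atom has gap at most $\varepsilon$, and the payoffs of the atoms differ by at most $\varepsilon$. Our results therefore remain true if stationarity under Fisher-Rao reweighting is also required.

## 4 COMPLETENESS RESULTS

In the reductions we use boxes with arbitrary side lengths, and the maxima in (3) run over the whole range of each bounded coordinate. Affine rescaling to $[0,1]$ preserves the gaps. Dividing $g$ and $\varepsilon$ by a common factor then restores Assumption 2.1.

### 4.1 A Periodic Game from Colored Local Search

The main construction is a periodic family of games whose payoff decreases with the phase at every equilibrium that does not reveal a CPLS solution.

**Lemma 4.1.** *From a CPLS instance one can construct a polynomial-time computable function $R(\tau,u,x)$ on $\mathbb R\times[0,N]^2\times[0,N]$ with the following properties.*

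*(a) $R$ is $1$-periodic in $\tau$. Its values, its gradient and the Lipschitz constant of its gradient are bounded by $N^{O(1)}$.*

*(b) Suppose $(u,\mu)$ has both gaps at most $(10N)^{-4}$ in the game $R(\tau,\cdot,\cdot)$. Then either*

$$\int\partial_\tau R(\tau,u,x)\,d\mu(x)\le-\tfrac12,\tag{4}$$

*or a CPLS solution can be computed in polynomial time from $\tau$, $u$ and the atoms of $\mu$.*

Nodes are represented by wells for the minimizing player, and colors by peaks inside these wells for the maximizing player. As $\tau$ grows, each well is passed to its successor. On the last level, the known peak widens until it fills the well.

If the minimizing player also controls $\tau$, then (4) contradicts stationarity. This gives our first classification.

**Theorem 4.2.** *Local-MFNE is CPLS-complete. Hardness holds for $H=\mathbb R\times[0,1]^2$ and $\Omega=[0,1]$.*

For comparison, the one-player problem on an unbounded domain is PLS-complete (Hollender and Zampetakis, 2023).

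### 4.2 Compact Domains

**Theorem 4.3.** *Compact Local-MFNE is complete for PPAD ∩ CPLS. Hardness holds for $H=[0,1]^7$ and $\Omega=[0,1]$.*

We wind an End-of-Line graph around a circle and dig a valley along it, with a ridge beside the valley. Such embeddings go back to Hirsch et al. (1989) and Hubáček and Yogev (2020). Lemma 4.1 drives the minimizing player forward along the valley and backward along the ridge. The strategy of hiding unwanted stationary points behind a second search problem is due to Fearnley et al. (2023), who use a PLS instance for this purpose.

Known results in proof complexity place this class strictly between the two benchmarks.

**Corollary 4.4.** *In the black-box (decision-tree) model, the class in Theorem 4.3 satisfies*

$$\mathrm{CLS}\subsetneq\mathrm{PPAD}\cap\mathrm{CPLS}\subsetneq\mathrm{PPAD}.$$

### 4.3 Inverse-Polynomial Accuracy

**Theorem 4.5.** *With $1/\varepsilon$ in unary, compact Local-MFNE is in CLS and is UEOPL-hard.*

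Thus the lifted problem is not PPAD-hard in this regime unless PPAD ⊆ PLS. On the other hand, an algorithm polynomial in the input size and $1/\varepsilon$ would solve every problem in UEOPL in polynomial time.

The hard instance is a game in which the player farther along a line wins; compare Hazan and Koren (2016). The difficulty is that many particles can pull in unrelated directions, so that their average force is negligible. We prevent this with dyadic checkpoints, in the spirit of Bennett (1989). Every opponent who is ahead pulls toward one of only $n$ checkpoints.

## 5 CONSEQUENCES FOR KERNEL DRO

Consider kernel DRO (Zhu et al., 2021; Dvurechensky and Zhu, 2024) in penalized form. Fix a smooth, polynomial-time computable feature map $\phi:\Omega\to\mathbb R^m$, the feature mean $\hat\phi$ of rational data, and a rational $\gamma>0$. For $f=(\theta,c)$, let

$$g(f,x)=l(\theta;x)-\langle c,\phi(x)-\hat\phi\rangle+\tfrac\gamma2\|c\|^2.\tag{5}$$

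Here $\theta$ ranges over a cube, and $c$ ranges over a fixed box that contains every $(\phi(x)-\hat\phi)/\gamma$. Minimizing $\int g\,d\mu$ over $c$ gives $\mathbb E_\mu l-\mathrm{MMD}^2/(2\gamma)$, where MMD is the maximum mean discrepancy between $\mu$ and the data.

**Corollary 5.1.** *Let the input be the loss $l$, with $\varepsilon$ and the bounds on $l$, $\nabla l$ and the Lipschitz constant of $\nabla l$ written in binary. Computing a local MFNE of (5) is complete for PPAD ∩ CPLS.*

The hardness comes from the loss, and no fixed kernel penalty removes it.

## 6 DISCUSSION

We have identified the complexity of local equilibria in the lifted problem (2). On a cube they exist for two reasons: Brouwer's theorem, and minimization of a maximum. These correspond to PPAD and CPLS, and the problem is complete for their intersection. The second argument is unavailable for (1), because it needs a mixture of maximizers.

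Like the one-player theorem of Fearnley et al. (2023), our completeness results use exponentially small $\varepsilon$. At inverse-polynomial accuracy we locate the problem between UEOPL and CLS but do not determine its exact class. We also do not classify the variant in which both players use measures. Theorem 3.2 and the proof of Theorem 4.5 apply to that variant, but Lemma 4.1 needs the minimizing player to choose a single point.

## A PROOFS OF THE UPPER BOUNDS IN SECTION 3

### A.1 Proof of Lemma 3.1

The first center lies in $Q$, so a proposal is made. We have $\rho\le1/100$ and $\|z-f\|\le\rho$ on $Q$. Hence every proposal satisfies $\|h-f\|\le1.01\rho$, and every answer satisfies

$$g(f,x)\ge g(h,x)-1.01\rho\ge\lambda_k-1.1\eta-1.01\rho\ge\lambda_k-2\rho.\tag{6}$$

*A return in step 3 is correct.* The true directional derivative along $y-x$ is at least $\varepsilon/2-\sqrt d\,\eta/10\ge\varepsilon/4$. By smoothness, the step increases $g(f,\cdot)$ by at least

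$$\frac{\varepsilon}{4d}\cdot\frac\varepsilon4-\frac d2\Big(\frac{\varepsilon}{4d}\Big)^2=\frac{\varepsilon^2}{32d}\ge3\rho .$$

Rounding and evaluation lose at most $\eta/5$. By (6), the returned point is a $k$-witness.

*The cut in step 4 separates $z$.* Here $\hat g(f,x)\le\lambda_k$, so $g(h,x)-g(f,x)\ge-1.2\eta$. Smoothness gives $\langle\nabla_fg(f,x),h-f\rangle\ge-1.72\eta$. Replacing $h$ by $z$ and the gradient by $\hat v$ yields $\langle\hat v,z-f\rangle>-2\eta$. The finite-precision ellipsoid method therefore stops in polynomial time (Grötschel et al., 1988).

*The final mixture is a solution.* Suppose some $z^*\in Q$ satisfied $\langle\hat v_t,z^*-f\rangle\le-3\eta$ for all stored $\hat v_t$. Since $\|\hat v_t\|\le2$ and $Q$ has diameter at most $2\rho$, the box $z^*+\frac\rho4(Q-z^*)$ would satisfy every cut. Its volume is at least $(\delta\rho/4)^{d_1}$, contradicting the stopping rule.

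By the minimax theorem, the weights chosen by the algorithm thus satisfy $\langle\sum_tw_t\hat v_t,z-f\rangle\ge-3\eta$ on $Q$. They are found by linear programming. It follows that

$$\mathrm{Gap}_f\le\frac{3\eta+\eta\rho/10}{\delta}\le4d\delta\le\varepsilon .$$

Each stored particle passed step 3, so its gap is at most $\varepsilon/2+\sqrt d\,\eta/10\le\varepsilon$. Its payoff lies in $[\lambda_k-2\rho,\lambda_k+\eta/10]$, which also justifies Remark 3.3. ∎

### A.2 Proof of Theorem 3.2

Call a list $A$ of valid answers *open for $(f,k)$* if $\mathrm{Step}(f,k)$, after receiving them, is waiting for the answer to another proposal. Replaying the algorithm checks this in polynomial time.

**Membership in CPLS.** Enumerate the grid points of $\Omega$ as $x^1,\dots,x^J$. A *color* is a triple $(h,k,x)$ in which $x$ is a $k$-witness at $h$. We use three kinds of states, all of polynomial length.

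- A *search state* is a tuple $(f,k,A,j)$. Here $1\le k\le K$, the grid point $f$ satisfies $\|f\|_\infty\le K-k$, the list $A$ is open for $(f,k)$, and $0\le j\le J$. Let $h$ be the pending proposal. The state has all colors of the form $(f,k,x)$, and all colors of the form $(h,k-1,x^i)$ with $i\le j$.
- A *refuted state* names one color and has exactly that color.
- A *solved state* is a transcript of Algorithm 1 that ends in a solution. It has no colors.

Refuted and solved states are their own successors. A search state moves as follows.

1. If $j<J$ and $x^{j+1}$ is not a $(k-1)$-witness at $h$, increase $j$ by one.
2. If $j<J$ and $x^{j+1}$ is such a witness, append it to $A$. If the new list is open, reset $j$ to $0$. If the algorithm returns a particle $x'$, go to the refuted state for $(f,k,x')$. If it returns a solution, go to the solved state.
3. If $j=J$, go to $(h,k-1,\emptyset,0)$ when $k>1$, and to the refuted state for $(h,0,x^1)$ when $k=1$.

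In every case, each color of the new state is a color of the old one.

The *rank* of a search state is the position of $(K-k,|A|,j)$ in lexicographic order. It increases strictly in a move between search states. Choose $N=2^n$, with $n$ polynomial, so that states and colors can be encoded in $[N]$ and $N-1$ exceeds every rank. Encode $(0,K,\emptyset,0)$ as node $0$.

On level $i$, call a node *invalid* if it encodes no state, or if it encodes a search state of rank less than $i$. Invalid nodes have every color in $[N]$ and are their own successors. Valid nodes have the colors and successors defined above, and their successors are valid on the next level. Let $e$ return the color of a refuted state, and $0$ on other nodes.

Statement (C1) holds because there is no $K$-witness. Statement (C2) holds by construction. On the last level, every node is invalid, refuted or solved, and (C3) holds for the first two kinds. Every CPLS solution is therefore a solved state.

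**Membership in PPAD.** On a product of cubes, consider the Lipschitz map

$$(f,x)\mapsto\big(\Pi_H(f-\nabla_fg),\ \Pi_\Omega(x+\nabla_xg)\big),$$

where $\Pi$ denotes Euclidean projection. Finding a point that it moves by at most $\varepsilon'$ is in PPAD (Daskalakis et al., 2021). By the optimality condition for projections, $f$ and the Dirac measure at $x$ then have gaps at most $(1+\sqrt d)\varepsilon'$.

**Membership in PLS.** With $1/\varepsilon$ in unary, $K$ is polynomial. A configuration is a tuple $(A_K,\dots,A_1)$ in which $A_k$ is open for $(f_k,k)$. Here $f_K=0$, and $f_{k-1}$ is the pending proposal on level $k$. Start with all lists empty.

To improve a configuration, answer the proposal on level $1$ with any grid point. If that level returns a particle, empty its list and pass the particle as the answer to level $2$. Continue upward in the same way. Level $K$ cannot return a particle. We therefore obtain either a solution or a configuration with a lexicographically larger vector $(|A_K|,\dots,|A_1|)$. This vector is the PLS potential. ∎

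## B PROOFS OF THE COMPLETENESS RESULTS IN SECTION 4

We use two functions with Lipschitz derivatives. The first is the bump $\psi(t)=(1-4t^2)_+^2$. It has $\psi(0)=1$, vanishes for $|t|\ge1/2$, and satisfies

$$0\le-t\psi'(t)\le16t^2.\tag{7}$$

The second is the step $\sigma$, equal to $3t^2-2t^3$ on $[0,1]$, to $0$ for $t\le0$, and to $1$ for $t\ge1$.

### B.1 Proof of Lemma 4.1

**Construction.** Write $u=(u_0,u_1)$. On level $i$, let $p=u_{i\bmod2}$ and let $q$ be the other coordinate. Define

$$n_i(v,x)=1-\sum_cC_i(v,c)\,\psi(x-c),\qquad\Delta_i(u,x)=\sum_v\psi(p-v)\,n_i(v,x).$$

Each sum has at most one nonzero term, which is found by rounding. We deform a function $D(u,x)$ from the constant $1$ to the constant $0$ in $2N+2$ stages. Each stage has a parameter $s$ running from $0$ to $1$. To *blend* means to interpolate linearly in $s$.

1. *Focus:* $D=\psi(su_0)$. Then blend from $\psi(u_0)$ to $\Delta_0$.
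2. For $i=0,\dots,N-2$, *focus:*
$$D=\sum_v\psi(p-v)\,n_i(v,x)\,\psi\big(s(q-S_i(v))\big).$$
This starts at $\Delta_i$. Blend from its final value to $\Delta_{i+1}$.
3. On the last level, blend from $\Delta_{N-1}$ to $\sum_v\psi(p-v)\big(1-\psi(x-e(v))\big)$. Then *release:*
$$D=\sum_v\psi(p-v)\Big(1-\psi\big((1-s)(x-e(v))\big)\Big).$$

Run the stages on equal consecutive subintervals of $\tau\in[1/4,3/4]$, letting $s$ follow a rescaled copy of $\sigma$ in each. Then $0\le ds/d\tau\le12N$, and $ds/d\tau$ vanishes at the junctions. Put $D=1$ for $\tau\le1/4$ and $D=0$ for $\tau\ge3/4$, and set

$$R=-\tau-D\qquad(0\le\tau\le1).$$

At both endpoints, $R$ equals $-1$ and has gradient $(-1,0,0,0)$. Its periodic extension satisfies (a).

For (b), put $X=-\int\partial_sD\,d\mu$ and $\varepsilon_0=(10N)^{-4}$. We show that $X\le4N\sqrt{\varepsilon_0}$ in every stage, unless rounding gives a CPLS solution.

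**Blends.** Fix an atom $x$, and let $v$ and $c$ be the elements of $[N]$ nearest to $p$ and $x$.

- The first blend can decrease $D(u,x)$ only if $C_0(0,c)=1$. This violates (C1).
- The blend after level $i$ starts at $\psi(p-v)n_i(v,x)\psi(q-S_i(v))$. If this is positive, the blend ends at $\psi(q-S_i(v))n_{i+1}(S_i(v),x)$. A decrease forces $n_{i+1}(S_i(v),x)<n_i(v,x)$, so $(i,v,c)$ violates (C2).
- If $v$ satisfies (C3), then $n_{N-1}(v,x)\le1-\psi(x-e(v))$. Hence the last blend does not decrease $D(u,x)$.

If no atom gives a violation, then $X\le0$.

**Focus stages.** Here $D=A\,\psi(s(q-w))$, where $A\in[0,1]$ does not depend on $q$, and the target $w\in[N]$ is the same for all atoms. (In the first stage, $q=u_0$ and $w=0$.) By (7), $0\le X\le16N^2s$. Moreover,

$$-s\,\partial_sD=(q-w)\,\partial_qR .$$

The minimizing player may move $q$ to $w$, so integration gives $sX\le\varepsilon_0$. Therefore $X^2\le16N^2sX\le16N^2\varepsilon_0$.

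**Release stage.** Let $w=e(v)$. By (7), $0\le X\le16N^2(1-s)$. Moreover,

$$-(1-s)\,\partial_sD=(w-x)\,\partial_xR .$$

Every particle may move to $w$, so $(1-s)X\le\varepsilon_0$. Again $X^2\le16N^2\varepsilon_0$.

In all stages we obtain

$$\int\partial_\tau R\,d\mu\le-1+48N^2\sqrt{\varepsilon_0}\le-\tfrac12 .$$

Outside the stages, $\partial_\tau R=-1$. ∎

### B.2 Proof of Theorem 4.2

Membership is Theorem 3.2. For hardness, take $f=(\tau,u)$, $g=R$ and $\varepsilon=(10N)^{-4}$. The gap in $f$ is the sum of $|\int\partial_\tau R\,d\mu|$ and the gap in $u$. A solution therefore satisfies the hypothesis of Lemma 4.1(b) and violates (4). ∎

### B.3 Proof of Theorem 4.3

Membership is Theorem 3.2. A problem in PPAD ∩ CPLS reduces both to End-of-Line and to the CPLS problem. It thus suffices to take one instance of each, padded to a common $N$, and solve either one.

**The tube.** Let $a=(y,z)\in[-2,2]^2\times[-1,N]^2$. Away from $y=0$, write $y=\varrho(\cos2\pi\tau,\sin2\pi\tau)$ with $\tau\in\mathbb R/\mathbb Z$. An edge $v\to w$ is represented by the strand $\varrho=1$, $z=\gamma(\tau)$ for $\tau\in[0,1]$, where

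$$\gamma(\tau)=\big(v+(w-v)\sigma(4\tau-2),\ \ v+(w-v)\sigma(4\tau-1)\big).$$

Distinct edges have distinct tails and distinct heads. Their strands are therefore at distance at least $1$ at each $\tau\in[0,1]$. Consecutive strands join with $z=(v,v)$ constant for $|\tau|\le1/4$. Near a strand, put

$$M=16\big((\varrho-1)^2+\|z-\gamma(\tau)\|^2\big).$$

At a vertex $v$ of degree one, the strand is missing on one side of $\tau=0$. On that side, for $|\tau|\le1/4$, add a *cap* by setting $\gamma=(v,v)$ and adding $16\tau^2$ to $M$.

The *tube* is the set $\{M<1\}$. Its pieces do not overlap, and it has distance at least $3/4$ from the boundary of the box. Let $B=1-(1-M)^2$ in the tube and $B=1$ elsewhere. To evaluate $B$, round the coordinates of $z$ and query the graph.

Let $a_0$ be the point with $\tau=0$, $\varrho=1$ and $z=0$. Put

$$M_0=16\big(\tau^2+(\varrho-1)^2+\|z\|^2\big),$$

and call $\{M_0<1\}$ the *start ball*. Let $E=1-(1-M_0)^2$ in this ball and $E=1$ elsewhere. Then $B\le E$ everywhere, with equality in the cap at vertex $0$. Finally, let $A=\|a-a_0\|^2/(8N^2)$, which lies in $[0,1]$.

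In the start ball, consider the field $\mathcal E=\tau\partial_\tau+(\varrho-1)\partial_\varrho+z\cdot\nabla_z$. It satisfies

$$\mathcal EE=4M_0(1-M_0),\qquad\mathcal EB=4M(1-M),\qquad\mathcal EA\ge0.\tag{8}$$

For the last inequality, write $\|a-a_0\|^2=(\varrho-1)^2+\|z\|^2+4\varrho\sin^2\pi\tau$. For $|\tau|\le1/4$ and $\varrho\ge3/4$, the derivative of the last term along $\mathcal E$ is at least $(4(\varrho-1)+5\varrho)\sin^2\pi\tau\ge0$.

**The game.** The minimizing player chooses $f=(a,r,u)$ with $r\in[0,1]$ and $u\in[0,N]^2$, which makes seven coordinates. Define

$$\begin{aligned}
b(a,r)&=-r+4r(1-r)E+7rB+(\tfrac14-r)_+^2A,\\
g(f,x)&=b(a,r)+\omega\,\chi(a)\Big[\sigma(4r-2)\,R(\tau,u,x)+\big(1-\sigma(4r-2)\big)R(-\tau,u,x)\Big].
\end{aligned}$$

Here $\chi=\sigma(2-2M)$ in the tube and $\chi=0$ elsewhere. Take $\omega=N^{-c_1}$ and $\varepsilon=\omega^2$, where $c_1$ is a sufficiently large absolute constant.

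The function $g$ is polynomial-time computable. Its values, its gradient and the Lipschitz constant of its gradient are $N^{O(1)}$. Below, $O_N(t)$ denotes a quantity bounded by $N^{c}t$, with $c$ independent of $c_1$.

Let $(f,\mu)$ be a solution. The gap on a box is a sum of nonnegative gaps over the coordinates. Hence $(a,r)$ has gap $\zeta=O_N(\omega)$ for $b$. In particular,

$$r\,\partial_rb\le\zeta,\qquad-(1-r)\,\partial_rb\le\zeta,\qquad\langle\nabla_ab,a-a_0\rangle\le\zeta,\tag{9}$$

and $\|\nabla_ab\|\le2\zeta$ if $a$ is in the tube. We also have

$$\partial_rb=-1+4(1-2r)E+7B-2(\tfrac14-r)_+A.\tag{10}$$

**Step 1: $r>1/4$.** Suppose $r\le1/4$. Then $-2\zeta\le\partial_rb\le-1+11E$, so $E\ge1/12$. Thus $\|a-a_0\|$ is at least a positive absolute constant.

If $E\ge7/8$, then (10) gives $\partial_rb\ge1/4$, so $r\le4\zeta$. If $E<7/8$, then $a$ is in the start ball and $1/24\le M_0\le2/3$. By (8), $\mathcal Eb\ge r/6$, so again $r=O(\zeta)$.

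In both cases,

$$\langle\nabla_ab,a-a_0\rangle=2(\tfrac14-r)^2A+O_N(r).$$

The first term is at least a constant times $N^{-2}$. This contradicts (9) for large $c_1$.

**Step 2: $a$ is in the tube and $M=O(\zeta)$.** By Step 1, (9) and (10), we have $-5+7B\le\partial_rb\le4\zeta$. So $B\le6/7$, which places $a$ in the tube with $M\le2/3$.

There is a direction of bounded norm along which $M$ has derivative $2M$ and $E$ has nonnegative derivative. In the start ball it is $\mathcal E$. Elsewhere $\nabla E=0$, and we take $(\varrho-1)\partial_\varrho+(z-\gamma(\tau))\cdot\nabla_z$, adding $\tau\partial_\tau$ in a cap. The derivative of $b$ in this direction is at least $28rM(1-M)\ge2M$. Hence $M$ and $B$ are $O(\zeta)$, and $\chi=1$ near $a$.

If rounding $z_1$ gives a vertex of degree one other than $0$, we have solved End-of-Line. Assume it does not. Then the only cap that can contain $a$ is the one at vertex $0$.

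**Step 3: the force along the tube.** Let $\mathcal T=\partial_\tau+\gamma'(\tau)\cdot\nabla_z$. This field has norm $O(N)$, and the tube is away from the boundary, so

$$\int\mathcal Tg\,d\mu=O_N(\varepsilon).\tag{11}$$

We have $\mathcal TB=0$ outside the caps and $\mathcal TB\le0$ in the cap at vertex $0$.

*Case $r>1/2$.* By (10), $\int\partial_rg\,d\mu\le-1+O_N(\omega)\le-1/2$, so $1-r\le2\varepsilon$. Near $f$ we then have $g=b+\omega R(\tau,u,x)$, and $\mathcal Tb\le O(\varepsilon)$. The gaps of $(u,\mu)$ in $R(\tau,\cdot,\cdot)$ are at most $\varepsilon/\omega=\omega$. By Lemma 4.1, either we obtain a CPLS solution or

$$\int\mathcal Tg\,d\mu\le O(\varepsilon)-\omega/2 .$$

The second alternative contradicts (11).

*Case $1/4<r\le1/2$.* Now $-2\zeta\le\partial_rb\le-1+2E+7B$, so $E\ge1/3>B$. Thus $a$ is not in the cap at vertex $0$. It follows that $\mathcal TB=0$ and $\mathcal TE\ge0$, so $\mathcal Tb\ge0$. At this value of $r$, we have $g=b+\omega R(-\tau,u,x)$. By Lemma 4.1 at phase $-\tau$, either we obtain a CPLS solution or $\int\mathcal Tg\,d\mu\ge\omega/2$. The second alternative again contradicts (11).

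The decoder needs $\tau$ only approximately, since it can test the neighboring stages as well. ∎

### B.4 Proof of Corollary 4.4

In the decision-tree model, a total search problem asks for a falsified clause of an unsatisfiable formula of polylogarithmic width. We use four known facts.

1. Such a problem is in PLS exactly when its formula has resolution refutations of polylogarithmic width (Buss et al., 2014).
2. End-of-Line is not in PLS (Morioka, 2001).
3. The CPLS formulas have polynomial-size resolution refutations, but none of polylogarithmic width (Thapen, 2016).
4. The bijective pigeonhole principle, whose search problem is in PPAD, has no bounded-depth Frege proofs of quasipolynomial size (Pitassi et al., 1993; Krajíček et al., 1995).

The problem of solving either an End-of-Line instance or a CPLS instance lies in PPAD ∩ CPLS. Its formula is the conjunction of two formulas on disjoint variables. Resolution steps never combine clauses from the two parts, so a narrow refutation would refute one part alone. By facts 1–3, this problem is not in PLS. Since PLS ⊆ CPLS, the first inclusion holds and is strict.

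Suppose PPAD ⊆ CPLS. Substituting the decision trees of a reduction into the refutations in fact 3 would give bounded-depth Frege proofs of the bijective pigeonhole principle of quasipolynomial size. This contradicts fact 4. ∎

### B.5 Proof of Theorem 4.5

Membership follows from Theorem 3.2 and CLS = PPAD ∩ PLS. For hardness, take an instance $(S,V)$ of UniqueForwardEOPL+1.

**Checkpoints.** For $t\in[N]$, write $t_{[k]}=2^k\lfloor t/2^k\rfloor$. A *record of time $t$* is a tuple $c=(v_0,\dots,v_n)$ of vertices with $V(v_k)=t_{[k]}$. From $c$ we can compute two kinds of records.

- Its *$k$-th truncation*, of time $t_{[k]}$, replaces $v_0,\dots,v_{k-1}$ by $v_k$.
- Its *successor*, of time $t+1$, replaces $v_k$ by $S(v_0)$ whenever $2^k$ divides $t+1$. It exists unless $v_0$ is a solution.

Let $\Gamma(c)$ be the set of these records. It contains $c$ and has at most $n+2$ elements. Two distinct records of the same time yield a solution.

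Define

$$W(s,t)=\operatorname{sign}(t-s)\cdot\min\{k:s_{[k]}=t_{[k]}\}.$$

This function is antisymmetric, nonincreasing in $s$, and bounded by $n$. Suppose $c$ has time $t\ge s$ and has a successor. Then $\Gamma(c)$ contains a record whose time $m$ satisfies

$$m\in\{s_{[k]}+2^k:0\le k<n\},\qquad W(m,t)\le W(s,t)-1.\tag{12}$$

For $t=s$, take the successor. For $t>s$, take the truncation of order $W(s,t)-1$.

**Encoding.** Set

$$\Lambda=1000n^2,\qquad\theta=\Lambda^{-2},\qquad L=4\Lambda^2/\theta^2,\qquad\ell=n(n+1),$$

and choose a prime $q\in[L^4,2L^4]$. Read the $\ell$ bits of a record $c$ as the coefficients of a polynomial over $\mathbb F_q$. Let $u_c\in\mathbb R^{q\times q}$ be $q^{-1/2}$ times the indicator of its graph. These are unit vectors with pairwise inner products in $[0,\ell/q]$. The Gram matrix of any set of at most $q/\ell$ of them has norm at most $2$.

Let $H=\Omega=[0,1]^{q\times q}$, and put

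$$\nu(f)=\sqrt{1+\|f\|^2},\qquad\Phi(f)=\Lambda f/\nu(f),\qquad\alpha_c(f)=\langle\Phi(f),u_c\rangle\in[0,\Lambda].$$

Call $c$ *active at $f$* if $\alpha_c(f)\ge\theta$. By the Gram bound, at most $L/2$ records are active.

The active records can be listed in polynomial time. At most $Lq$ entries of $\Phi(f)$ are as large as $\theta/(2\sqrt q)$. By Cauchy–Schwarz, the graph of an active record contains at least $q/L$ of these entries. Given at most $Lq$ points of $\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) lists, in time polynomial in $Lq$, all polynomials of degree less than $\ell$ that pass through more than $\sqrt{\ell Lq}$ of them. This suffices because $q>\ell L^3$.

**The game.** Let $\alpha=\alpha(f)$ and $\beta=\alpha(x)$. Give each record $c$ an independent Poisson count $P_c$ with mean $\pi_c=(\alpha_c-\theta)_+^2$. Call $c$ *on* if $P_c>0$. The record $(0,\dots,0)$ is always on.

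Let $C$ be the last record that is on, ordered by time and then lexicographically, and let $s$ be its time. Define $C'$ and $t$ independently in the same way from $\beta$. The payoff is

$$g(f,x)=G(\alpha,\beta)=\mathbb E\Big[W(s,t)-\theta\sum_{c\in\Gamma(C')}\alpha_c+\theta\sum_{c\in\Gamma(C)}\beta_c\Big].\tag{13}$$

It is antisymmetric in $(f,x)$. Near any point, at most $(n+3)L$ coordinates of each of $\alpha$ and $\beta$ enter (13). The laws of $C$ and $C'$ are explicit products of exponentials. Hence $g$ and $\nabla g$ are polynomial-time computable, and Assumption 2.1 holds after division by a polynomial in $n$.

We need two facts about a bounded function $Z$ of the set of records that are on. First, $\partial\,\mathbb EZ/\partial\pi_c$ is the expected change in $Z$ when $c$ is switched on. Second, along a velocity $\dot\alpha$, the derivative of $\mathbb EZ$ is

$$\mathbb E\Big[Z\sum_{c:\,\pi_c>0}\frac{\dot\pi_c}{\pi_c}(P_c-\pi_c)\Big].$$

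The sum has mean zero and variance $\sum\dot\pi_c^2/\pi_c\le4\|\dot\alpha\|^2$. The integrand in (13) is bounded by $n+1$, so

$$\|\nabla_\alpha G\|\le2(n+1)+\theta(n+2)\le5n.\tag{14}$$

**Decoding.** Given $(f,\mu)$, list the initial record and all records active at $f$ or at an atom. Let $\mathcal R$ be the union of their sets $\Gamma(c)$. If a listed record has no successor, or if two records in $\mathcal R$ have the same time, we have a solution. Assume neither occurs. We show that the gaps are then large.

Let $s^*$ be a median of $s$. Let $\mathcal J$ consist of the records in $\mathcal R$ with times in $\{s^*_{[k]}+2^k:0\le k<n\}$, so $|\mathcal J|\le n$. Define the velocity

$$\xi_c=\frac1{\theta+2(\alpha_c-\theta)_+}\quad(c\in\mathcal J),\qquad\xi_c=0\quad(c\notin\mathcal J).$$

It is the same for all atoms $x$. For $c\in\mathcal J$ and $\dot\alpha=\xi$, we have $\dot\pi_c+\theta\xi_c=1$ and $\xi_c\alpha_c\le1$.

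Let $I_c\ge0$ be the expected decrease of $W(s,t)$ when the minimizing player switches $c$ on. The last term of (13) always lies in $[0,(n+2)/\Lambda]$. Therefore

$$\begin{aligned}
-\langle\nabla_\alpha G,\xi\rangle&\ge\sum_{c\in\mathcal J}\Big(\dot\pi_cI_c+\theta\xi_c\Pr[c\in\Gamma(C')]\Big)-\frac{n(n+2)}\Lambda\\
&\ge\Pr[s\le s^*]\Pr[t\ge s^*]-0.003.
\end{aligned}\tag{15}$$

To see the second inequality, split the event $\{s\le s^*\le t\}$ according to the record $c\in\mathcal J\cap\Gamma(C')$ supplied by (12) for $s^*$. Both $I_c$ and $\Pr[c\in\Gamma(C')]$ are at least the probability of the part assigned to $c$.

**A feasible direction.** Let $U=\sum_c\xi_cu_c$ and

$$D(f)=\frac{\nu(f)}\Lambda\big(U-\|U\|_\infty f\big).$$

We have $U\ge0$ and $\|U\|_\infty\le n/(\theta\sqrt q)\le1/\Lambda$. Thus $D(f)=\kappa(h-f)$ for some $h\in H$ and $0\le\kappa\le2q$. The derivative of $\Phi$ along $D(f)$ is

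$$U-\Big(\frac{\langle\Phi,U\rangle}{\Lambda^2}+\frac{\|U\|_\infty}{\Lambda\nu}\Big)\Phi,$$

and the coefficient in parentheses is at most $2n/\Lambda^2$. Replacing $\xi$ in (15) by the actual velocity of $\alpha$ causes two errors.

- On the support of $\nabla_\alpha G$, the Gram bound gives $\sum\alpha_c^2\le2\Lambda^2$. By (14), the multiple of $\Phi$ contributes at most $(2n/\Lambda^2)\cdot\sqrt2\Lambda\cdot5n\le0.015$.
- For every $c$ we have $|\langle U,u_c\rangle-\xi_c|\le n\ell/(\theta q)$. This contributes at most $5n\sqrt{(n+3)L}\cdot n\ell/(\theta q)\le0.01$.

Hence

$$-\langle\nabla_fg,D(f)\rangle\ge\Pr[s\le s^*]\Pr[t\ge s^*]-0.03 .$$

By antisymmetry, the corresponding bound holds for $\langle\nabla_xg,D(x)\rangle$, with a median $t^*$ of $t$. For the player with the smaller median, or for either player in a tie, the product of probabilities is at least $1/4$. So every atom satisfies

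$$-\langle\nabla_fg(f,x),D(f)\rangle+\langle\nabla_xg(f,x),D(x)\rangle\ge\tfrac18.\tag{16}$$

Integrating gives $\mathrm{Gap}_f+\mathrm{Gap}_x\ge1/(16q)$. With $\varepsilon=1/(40q)$, which is inverse-polynomial in $n$, the decoder must therefore succeed.

If both players use finitely supported measures, build $\mathcal R$ from all their atoms. Then (16) holds for every pair of atoms, and the same conclusion follows. ∎

## C PROOF OF THE RESULT FOR DISTRIBUTIONALLY ROBUST OPTIMIZATION

**Proof of Corollary 5.1.** After rescaling, (5) is a compact instance of Local-MFNE, so membership follows from Theorem 3.2.

For hardness, take an instance $(g_0,\varepsilon_0)$ from Theorem 4.3 and set $l(\theta;x)=\Lambda g_0(\theta,x_1)$ for a scale $\Lambda>0$. The kernel terms do not affect the gap in $\theta$. Since $c$ lies in a fixed box, they change each particle's gap by at most a constant $C$.

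A solution of (5) with accuracy $1$ therefore gives a solution for $g_0$ with accuracy $(1+C)/\Lambda$, by projecting $\mu$ to its first coordinate. Choosing $\Lambda\ge(1+C)/\varepsilon_0$ completes the reduction. ∎
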